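# HOW MUCH DOES SPARSITY HELP ONE-PASS CORRELATION CLUSTERING COST ESTIMATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One pass over $n$ objects suffices to estimate their optimal correlation clustering cost within a constant factor and additive error $\Delta$ while storing $O(n/q)$ objects, where $q=\max\{1,\Delta/n\}$. The known matching lower bound counts bits rather than objects, and it needs nodes of degree $\Omega(n)$. We study how much can be saved when the similarity graph has maximum degree $d$. For an absolute constant $C$, every ratio $c\ge1$, and $Ccq\le d\le n$, we prove that one pass requires

$$\Omega\Big(\min\Big\{n,\frac{nd}{\Delta}\Big\}+\frac{n}{cq\log n}\cdot n^{-C\sqrt{cq/d}}\Big)$$

words. This holds for cosine-threshold similarity on sparse vectors and every word size of at least $Cc\log^3 n$ bits. For fixed $\delta>0$, $n^\delta\le\Delta\le n^{2-\delta}$, and $c$ between a large constant and $n^{\delta/10}$, we give an algorithm attaining this bound with a different constant in the exponent. In that range, the bounds agree up to a constant factor once $d\ge cq\log^2n$. We also show that two passes give ratio $9$ with $O(1+nd/\Delta)$ words. At $\Delta=n$ and $d=\lceil\log^2n\rceil$, a second pass therefore reduces the space exponentially, from $\Omega(n/\log n)$ to $O(\log^2n)$ words.

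## 1 INTRODUCTION

An instance of Correlation Clustering (Bansal et al., 2004) consists of $n$ objects, each pair of which is *similar* or *dissimilar*. A partition pays one unit for each similar pair it separates and for each dissimilar pair it joins. We write OPT for the smallest cost of a partition. A number $Z$ is a $(c,\Delta)$-*approximation* if $\mathrm{OPT}\le Z\le c\,\mathrm{OPT}+\Delta$.

In the node-arrival model of Liu et al. (2026), the stream lists the objects in adversarial order. Each object occupies one word, and similarity can be evaluated between stored objects. Throughout, let

$$q=\max\{1,\Delta/n\},\qquad\text{so that}\qquad n/q=\min\{n,n^2/\Delta\}.$$

Anonymous (2026) gives a one-pass algorithm, ONCE, that uses $O(n/q)$ words, and a two-pass algorithm, TWICE, that uses $\widetilde O(n/\sqrt\Delta)$ words. That paper proves both bounds optimal up to logarithmic factors and the size of a word.

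Its one-pass lower bound uses a special kind of input, in which a few early objects turn out to be similar to half of the stream. A near-duplicate graph on embeddings need not contain any such object. The bound also does not grow with the size of the objects, so it leaves open whether they could be compressed. Can ONCE be substantially improved when all degrees are small? Does a larger approximation ratio then save space? Is the benefit of a second pass still quadratic?

**Table 1:** Bounds for ratio $c$ and additive error $\Delta$. The theorems give the ranges of $c$, $d$, $\Delta$, and the word size.

| Result | Passes | Ratio | Degree | Space |
|---|---|---|---|---|
| ONCE (Anonymous, 2026) | 1 | $3+\epsilon$ | any | $O(n/q)$ words |
| Anonymous (2026, Theorem 4.1) | 1 | any | $\Theta(n)$ | $\Omega(n/q)$ bits |
| Theorem 4.1 | 1 | $c\ge1$ | $\le d$ | $\Omega\big(\frac{n}{cq\log n}n^{-O(\sqrt{cq/d})}\big)$ words |
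| Theorem 4.2 | 1 | any | $\le d$ | $\Omega(\min\{n,nd/\Delta\})$ words |
| Theorem 2.1 | 1 | $c\ge c_0$ | $\le d$ | $O\big(\min\{n,nd/\Delta\}+\frac{n}{cq\log n}n^{-\Omega(\sqrt{cq/d})}\big)$ words |
| TWICE (Anonymous, 2026) | 2 | $5+\epsilon$ | any | $\widetilde O(n/\sqrt\Delta)$ words |
| Theorem 3.1 | 2 | $9$ | $\le d$ | $O(1+nd/\Delta)$ words |

### 1.1 OUR CONTRIBUTIONS

**One-pass lower bounds.** Our main result is Theorem 4.1. For any constant ratio and words of $\Theta(\log^3n)$ or more bits, it shows that the space of ONCE cannot be reduced by more than an $O(\log n)$ factor, even at maximum degree $q\log^2n$. When $\Delta\le n/2000$, the hard graphs are forests of stars. For $\Delta\le n$ and fixed $c$ and $\epsilon$, constant degree $O(c/\epsilon^2)$ and $O(\log n)$-bit objects already force $\Omega(n^{1-\epsilon})$ space. The simpler Theorem 4.2 handles large degrees. At $d=n$, it shows that ONCE is optimal in words up to a constant factor.

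**A matching algorithm.** The savings that these bounds permit can be achieved (Theorem 2.1). Suppose that $n^\delta\le\Delta\le n^{2-\delta}$, that $c_0\le c\le n^{\delta/10}$ for a large constant $c_0$, and that words have at least $Cc\log^3n$ bits. For $cq\log^2n\le d\le n$, the one-pass space complexity is then

$$\Theta\Big(\min\Big\{n,\frac{nd}\Delta\Big\}+\frac{\min\{n,n^2/\Delta\}}{c\log n}\Big)\ \text{words}.$$

For $Ccq\le d<cq\log^2n$, the second term is multiplied by $n^{-\Theta(\sqrt{cq/d})}$. We do not determine the constant in this exponent, and we do not claim a matching algorithm for ratios below $c_0$.

**An exponential separation.** Take $\Delta=n$, $d=\lceil\log^2n\rceil$, a constant $c\ge9$, and words of $\Theta(\log^3n)$ bits. One pass needs $\Omega(n/\log n)$ words, whereas two passes need $O(\log^2n)$ (Theorem 3.1). Without a degree bound, the corresponding quantities are about $n$ and $\sqrt n$.

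**Ideas behind the lower bound.** A star with $r\ge1$ leaves costs $r-1$. We construct two distributions of star sizes in $[0,O(cm^2)]$ whose first $m+1$ moments agree but whose expected costs differ by a factor larger than $c$. The leaves arrive first. Each center then lists many possible leaves, and hidden bits of those leaves decide which ones are its neighbors. Hypercontractivity shows that a short summary of the leaves reveals little beyond the matched moments.

Giving each center its own pool of possible leaves would waste almost all of the nodes. Sharing the pools creates collisions, which add enough cost to erase the gap. We share the pools and cancel every collision. Under this rule, changing one choice of one center changes at most one sign in the input. This gives an exact reduction from a problem about a single star.

### 1.2 RELATED WORK

The closest work is Anonymous (2026), which builds on Liu et al. (2026). Both derive their one-pass bounds from INDEX, using nodes of linear degree. Theorem 4.2 adapts that approach, while Theorem 4.1 needs a different one. Liu & Zhang (2026) study other statistics in the same model, and Assadi et al. (2023) estimate clustering cost in edge streams.

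Moment matching and polynomial extrapolation come from support-size and unseen-species estimation (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Orlitsky et al., 2016; Wu & Yang, 2019). Klusowski & Wu (2020) use related ideas to count components from a node sample. The lower bounds in those works concern samples, whereas a streaming algorithm reads every object. Our star-size distributions adapt the dual polynomial of Špalek (2008).

Our Fourier argument follows the hidden-matching method (Gavinsky et al., 2007; Verbin & Yu, 2011; Doriguello & Montanaro, 2020). Chou et al. (2024) study related games with two mask distributions whose marginals agree. Here we need matched moments up to order $\log n$, with only a constant-factor loss in the resulting bound.

Our algorithms count the bad triangles of Ailon et al. (2008) with degree weights. The analysis uses the clustering of Behnezhad et al. (2023), and neighborhood differences like those of Davies et al. (2023).

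**Notation.** The graph $G$ joins similar objects. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and $x_+=\max\{x,0\}$. Logarithms are natural unless marked. Algorithms know $n$, $\Delta$, $c$, and $d$. Counters and numerical weights occupy $O(1)$ words.

## 2 A ONE-PASS ALGORITHM

**Theorem 2.1.** *Let $c_0=30000$ and fix $0<\delta<1$. There is $\beta=\beta(\delta)>0$ such that the following holds whenever $n^\delta\le\Delta\le n^{2-\delta}$, $c_0\le c\le n^{\delta/10}$, and $cq\le d\le n$. On graphs of maximum degree at most $d$, one pass gives a $(c,\Delta)$-approximation with probability at least $0.99$, using*

$$O_\delta\Big(\min\Big\{n,\frac{nd}\Delta\Big\}+\frac{n}{cq\log n}\cdot n^{-\beta\sqrt{cq/d}}\Big)$$

*words.*

### 2.1 A LOCAL PROXY FOR THE COST

**Definition 2.2 (Weighted wedge count).** A *wedge* consists of a *center* $v$ and an unordered dissimilar pair in $N(v)$. Let $\mathrm{wed}(v)$ count the wedges centered at $v$. For $h\ge1$, define

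$$F_h(G)=\sum_v\frac{\mathrm{wed}(v)}{\deg(v)+h}.$$

The next lemma is proved in Appendix B.1.

**Lemma 2.3.** *Every graph satisfies $F_1/2\le\mathrm{OPT}\le4F_1$.*

Replacing $F_1$ by $F_h$, with $h\ge q$, will cost a factor $O(h/q)$ and a small additive error. We therefore take $h=\Theta(cq)$.

### 2.2 ESTIMATING WEIGHTED WEDGE COUNTS

**Definition 2.4 (Wedge estimator).** Fix $0<p\le1$ and a function $H:\mathbb Z_{\ge0}\to\mathbb R$. Put each node in $S$ independently with probability $p$. Independently, give each node $u$ a multiplicity $\kappa_u\sim\mathrm{Poisson}(p)$. Let $X_v=\sum_{u\in N(v)}\kappa_u$, and define

$$Y(G,p,H)=p^{-3}\sum_{\text{wedges }\tau\subseteq S}H\big(X_{\mathrm{center}(\tau)}\big).$$

We call $H$ *$K$-regular* if, for every $j\ge0$,

$$|H(j)|\le\frac{Kp}{j+1},\qquad|H(j+1)-H(j)|\le\frac{Kp}{(j+1)^2}.$$

To compute $Y$, we store only $S$ and the nodes of positive multiplicity. Appendix B.2 bounds the variance.

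**Lemma 2.5.** *If $H$ is $K$-regular and $G$ has maximum degree at most $d$, then*

$$\mathrm{Var}\,Y(G,p,H)=O\big(K^2(d/p+1/p^2)\,F_{1/p}(G)\big).$$

The function $H_0(j)=p/(j+1)$ estimates $F_{1/p}$. To estimate $F_h$ at a sampling rate well below $1/h$, we add a correction. Given $1\le h\le d$ and $\alpha\ge1/\log n$, set

$$J=\big\lceil3\sqrt{d/h}\,\big\rceil,\qquad t=\alpha\,n^{\alpha/J}\log n,\qquad p=\frac1{ht},\tag{1}$$

and define, for $i\ge1$,

$$H_1(i-1)=\frac pi\Big(1-\mathbb 1\{i\le J\}\frac{i!\,(-t)^i}{(2i+1)!}\Big).$$

Appendix B.3 proves the following guarantees.

**Lemma 2.6.** *For every $0<p\le1$, the function $H_0$ is $1$-regular, and*

$$F_{1/p}(G)\le\mathbb E\,Y(G,p,H_0)\le2F_{1/p}(G).$$

*Under (1), the function $H_1$ is $3n^{2\alpha}$-regular, and every $G$ of maximum degree at most $d$ satisfies*

$$F_h(G)/8\le\mathbb E\,Y(G,p,H_1)\le4F_h(G).$$

### 2.3 STREAMING IMPLEMENTATION

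The correction increases the variance, so we use it only after deleting the nodes of very large degree. The next lemma, proved in Appendix B.4, shows that the uncorrected estimator accounts for the deleted nodes.

**Lemma 2.7.** *Let $h\ge q$ and $0<p\le1$. If $L$ contains every node of degree at most $2/p$, then*

$$\mathrm{OPT}\le32F_{1/p}(G)+132(h/q)F_h(G[L])+\Delta/16.$$

Algorithm 1 combines the two estimators, with $C_1$ a sufficiently large constant. We prove Theorem 2.1 in Appendix B.5.

> **Algorithm 1** One-pass estimation with a degree bound
>
> Set $h=cq/c_0$ and $\alpha=\delta/40$, and define $J,t,p$ by (1).
> Set $d_*=qn^{\delta/2}$ and $p_0=\max\{p,C_1d/\Delta\}$.
> If $p_0\ge1$, store every node and return $4F_1(G)$.
>
> **During the pass,** independently:
> - sample each node into $R$ with probability $p$;
> - collect the samples of Definition 2.4 at rate $p_0$, and again at rate $p$.
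>
> **After the pass:**
> - let $L=\{v:|N(v)\cap R|\le pd_*/2\}$, testing membership only for stored nodes;
> - compute $W=32\,Y(G,p_0,H_0)+1056(h/q)\,Y(G[L],p,H_1)$, with $H_0$ taken at rate $p_0$;
> - return $2W+\Delta/2$.

## 3 A TWO-PASS ALGORITHM

A second pass gives the exact degree of each sampled center, so no extrapolation is needed.

**Theorem 3.1.** *For $\Delta>0$ and graphs of maximum degree at most $d$, two passes give a $(9,\Delta)$-approximation with probability at least $0.99$, using $O(1+nd/\Delta)$ words.*

The first pass samples uniformly random nodes. For each sampled node, the second pass counts its neighbors and retains a uniformly random pair of them. This gives an unbiased estimate of $F_1$, which we analyze in Appendix B.6.

## 4 LOWER BOUNDS

In this section, objects have $w$-bit descriptions, and $C$ is a sufficiently large absolute constant. An algorithm may process the descriptions arbitrarily and has free access to random bits. It must succeed with probability at least $0.51$ on every $n$-node input of maximum degree at most $d$. Both theorems use the cosine-threshold similarity of Section 4.1.

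**Theorem 4.1 (Sparse graphs).** *Let $c,\Delta\ge1$, $Ccq\le d\le n$, and $w\ge C\min\{d/q,\,c\log^2n\}\log n$. Every one-pass $(c,\Delta)$-approximation algorithm uses*

$$\Omega\Big(w\cdot\frac{n}{cq\log n}\cdot n^{-C\sqrt{cq/d}}\Big)$$

*bits. If $\Delta\le n/2000$, this holds even when the graph is promised to be a forest of stars.*

**Theorem 4.2 (Large degrees).** *Let $c,\Delta\ge1$, $Cq\le d\le n$, and $w\ge C\log n$. Every one-pass $(c,\Delta)$-approximation algorithm uses $\Omega(w\cdot\min\{n,nd/\Delta\})$ bits.*

We describe the construction for Theorem 4.1 below. Appendices B.7–B.10 contain its analysis, and Appendix B.11 proves Theorem 4.2.

### 4.1 OBJECTS AND SIMILARITY

Let $b=2\lfloor w/4\rfloor$. An object is a nonempty set of *tokens* from $[n]\times[b]\times\{\pm1\}$. Two objects are similar when they intersect. We use two types of object:

- A *leaf* with name $i$ and string $x_i\in\{\pm1\}^b$ is the set $\{(i,j,x_{ij}):j\in[b]\}$. It takes $b+O(\log n)$ bits to describe.
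- A *list* gives its tokens explicitly, at $O(\log(nb))$ bits per token.

Copies of an object form a clique. Leaves with unused names serve as isolated padding.

This is a cosine-threshold similarity for any prescribed threshold $\gamma\in[0,1)$. Represent a set $A$ by the sparse unit vector $\big(\sqrt\gamma,\sqrt{(1-\gamma)/|A|}\,\mathbf 1_A\big)$. Two such vectors have inner product greater than $\gamma$ exactly when their sets intersect.

### 4.2 TWO DISTRIBUTIONS OF STAR SIZES

**Lemma 4.3.** *For integers $a\ge20$ and $m\ge1$, there are distributions $\mu_0,\mu_1$ on $\{0,\dots,am^2\}$ with equal moments of orders $1,\dots,m+1$ and common mean at most $2$, such that*

$$\mathbb E_{r\sim\mu_0}(r-1)_+\le4/a,\qquad\mu_1(2)\ge2/5.$$

From now on, write $D=am^2$ and $k=m+2$. All moments of order less than $k$ agree.

### 4.3 HIDING A SINGLE STAR

**Definition 4.4 (MASK).** Alice receives a uniformly random $\xi\in\{\pm1\}^{D\times P}$. In case $\theta\in\{0,1\}$, independently draw $r\sim\mu_\theta$ and a uniformly random $z\in\{\pm1\}^D$ with exactly $r$ plus signs. Bob receives independent uniform indices $e_1,\dots,e_D\in[P]$ and the signs $y_\ell=z_\ell\,\xi_{\ell,e_\ell}$.

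The *advantage* of a protocol is the absolute difference between its acceptance probabilities in the two cases.

**Lemma 4.5.** *A public-coin protocol for MASK in which Alice sends one $s$-bit message has advantage at most*

$$\Big(\frac{4\max\{s,k\}}{kP}\Big)^{k/2}.$$

### 4.4 PACKING THE STARS INTO A FOREST

**Definition 4.6 (Random forest).** There are $M$ leaves, divided into $D$ classes of equal size, and $T$ centers. Each center is assigned one of $\mu_0,\mu_1$.

1. Each leaf $i$ receives an independent uniformly random string $x_i\in\{\pm1\}^b$.
2. Each center has $D$ *pointers*. Its $\ell$th pointer selects an independent uniformly random leaf of class $\ell$.
3. Each center independently draws $r$ from its distribution and marks a uniformly random set of $r$ of its pointers *active*. An active pointer is *live* if no other active pointer selects the same leaf.
4. If some leaf is selected by more than $b/2$ pointers, declare *overflow*. Otherwise, the pointers at each leaf receive distinct, uniformly random positions in $[b]$.
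5. A pointer at leaf $i$ and position $j$ becomes the token $(i,j,x_{ij})$ if it is live, and $(i,j,-x_{ij})$ otherwise. A center is the list of its $D$ tokens.

Alice receives the leaves. Bob receives the centers, or an overflow symbol.

Distinct leaves are dissimilar, and so are distinct centers. The edges are exactly the live pointers. Each leaf has at most one live pointer, so the graph is a forest of stars with degrees at most $D$.

The definition of a live pointer makes the centers dependent. Even so, we can embed a MASK instance at any one center.

**Lemma 4.7 (Exact embedding).** *Fix a center $v$ and the distributions assigned to all other centers. Let $P=Mb/(2D)$. With public coins and no communication, Alice and Bob can transform case $\theta$ of MASK into the distribution of Definition 4.6 in which $v$ is assigned $\mu_\theta$. The transformation does not depend on $\theta$.*

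An approximation algorithm distinguishes a suitable blow-up of the all-$\mu_0$ forest from that of the all-$\mu_1$ forest. Changing the centers one at a time then gives advantage $\Omega(1/T)$ for MASK. When $k\approx\log n$, Lemma 4.5 shows that even this small advantage requires $\Omega(kP)=\Omega(Mb/(a\log n))$ bits.

## REFERENCES

N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 2008.

Anonymous. Optimal tradeoffs for correlation clustering cost estimation in node-arrival streams. Submission to ICLR 2027, 2026.

S. Assadi, V. Shah, and C. Wang. Streaming algorithms and lower bounds for estimating correlation clustering cost. *NeurIPS*, 2023.

N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

S. Behnezhad, M. Charikar, W. Ma, and L.-Y. Tan. Single-pass streaming algorithms for correlation clustering. *SODA*, 2023.

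C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Sketching approximability of all finite CSPs. *J. ACM*, 2024.

S. Davies, B. Moseley, and H. Newman. Fast combinatorial algorithms for min max correlation clustering. arXiv:2301.13079, 2023.

J. F. Doriguello and A. Montanaro. Exponential quantum communication reductions from generalisations of the Boolean Hidden Matching problem. arXiv:2001.05553, 2020.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

J. M. Klusowski and Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 2020.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1996.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

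K. Liu, S. D. Villalobos, and Q. Zhang. Estimating correlation clustering cost in node-arrival stream. *ICML*, 2026.

K. Liu and Q. Zhang. Statistics of similarity graphs in node-arrival streams. arXiv:2609.04505, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

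Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## A MATH TOOLS

**Lemma A.1 (Chernoff bounds).** *A binomial variable $X$ with mean $\mu$ satisfies $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$, and $\mathbb P[X\ge x]\le2^{-x}$ for $x\ge6\mu$.*

**Lemma A.2 (Poincaré inequality; Last & Penrose, 2017, Chapter 18).** *Let $\Phi$ be a square-integrable function of finitely many independent $\mathrm{Poisson}(p)$ variables $\kappa_u$. Let $\partial_u\Phi$ be its change when $\kappa_u$ increases by one. Then $\mathrm{Var}\,\Phi\le p\sum_u\mathbb E(\partial_u\Phi)^2$.*

**Lemma A.3 (Bonami's inequality; see O'Donnell, 2014).** *For a real function $f$ on a Boolean cube with the uniform measure, and $0\le\rho\le1$,*

$$\sum_U\rho^{|U|}\widehat f(U)^2\le\|f\|_{1+\rho}^2.$$

**Lemma A.4 (INDEX; see Kushilevitz & Nisan, 1996).** *Suppose Alice holds $I$ bits and sends one message, from which Bob must recover a bit of his choice with probability at least $0.51$. The message needs $\Omega(I)$ bits, even with public coins.*

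## B DELAYED PROOFS

### B.1 Proof of Lemma 2.3

Fix an optimal clustering, and give each wedge centered at $v$ weight $1/(\deg(v)+1)$. If a wedge has a cut edge, charge its weight to one such edge. An edge receives at most $1$ from the wedges centered at each of its two endpoints.

Any other wedge lies inside a cluster $A$, and we charge it to its dissimilar pair. Each $v\in A$ has at least $(|A|-1)/2$ neighbors, since otherwise isolating $v$ would lower the cost. A dissimilar pair therefore receives at most $|A|\cdot2/(|A|+1)\le2$. This proves $F_1\le2\,\mathrm{OPT}$.

For the other inequality, use the clustering of Behnezhad et al. (2023). Order the nodes randomly, and let $\eta(u)$ be the first node of $N[u]$. Call $v$ a *pivot* if $\eta(v)=v$. A node $u$ joins $\eta(u)$ if that node is a pivot, and is a singleton otherwise. We use the identity

$$\sum_{u\in N[v]}|N[v]\setminus N[u]|=2\,\mathrm{wed}(v).\tag{2}$$

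There are three kinds of disagreement.

*A dissimilar pair in one cluster.* The pair forms a wedge centered at a pivot. Since $v$ is a pivot with probability $1/|N[v]|$, the expected number of these pairs is at most $F_1$.

*An edge $uv$ with $\eta(u)\ne\eta(v)$.* The first node of $N[u]\cup N[v]$ must lie outside the intersection. This has probability at most

$$\frac{|N[u]\setminus N[v]|}{|N[u]|}+\frac{|N[v]\setminus N[u]|}{|N[v]|}.$$

By (2), these bounds sum to $2F_1$.

*An edge whose endpoints choose the same non-pivot.* For $v\in N[u]$,

$$\mathbb P[\eta(u)=v,\ \eta(v)\ne v]=\frac1{|N[u]|}-\frac1{|N[u]\cup N[v]|}\le\frac{|N[v]\setminus N[u]|}{|N[u]|\,|N[v]|}.$$

Multiply by $\deg(u)/2$ and sum over $u$ and $v$. By (2), the expected number of these edges is at most $F_1$.

The expected cost is thus at most $4F_1$. ∎

### B.2 Proof of Lemma 2.5

Let $\lambda_v=p\deg(v)$ and $\omega_v=p/(1+\lambda_v)$. Give each wedge $\tau$ the weight $\omega_\tau$ of its center. These weights sum to $F_{1/p}$.

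If $X\sim\mathrm{Poisson}(\lambda)$, then $\mathbb E[1/((X+1)\cdots(X+i))]\le\lambda^{-i}$. Hence $\mathbb E(X+1)^{-i}\le\min\{1,i!/\lambda^i\}$. Taking $i=2$ and $i=4$, regularity gives

$$\|H(X_v)\|_2=O(K\omega_v),\qquad\|H(X_v+1)-H(X_v)\|_2=O\Big(\frac{K\omega_v}{1+\lambda_v}\Big).\tag{3}$$

First condition on the multiplicities $\kappa$. Disjoint wedges enter $S$ independently. By (3) and Cauchy–Schwarz,

$$\mathbb E\,\mathrm{Var}(Y\mid\kappa)\le O(K^2)\sum_{\tau\cap\tau'\ne\varnothing}p^{-|\tau\cap\tau'|}\omega_\tau\omega_{\tau'}.$$

The wedges containing a given node have total weight at most $2d$: at most $d/2$ with that node as center, and at most $1$ with each of its neighbors as center. A given pair lies in at most $2d$ wedges, each of weight at most $p$. A given triple forms at most one wedge. The sum above is therefore at most $(12d/p+1/p^2)F_{1/p}$.

It remains to bound the variance of $\Phi=\mathbb E[Y\mid\kappa]=\sum_v\mathrm{wed}(v)H(X_v)$. For non-isolated $v$, put $\sigma_v=\mathrm{wed}(v)\omega_v/\deg(v)\le1/2$. By (3),

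$$\|\partial_u\Phi\|_2\le O(K/p)\sum_{v\in N(u)}\sigma_v.$$

Lemma A.2 now gives

$$\mathrm{Var}\,\Phi\le O\Big(\frac{K^2}p\Big)\sum_u\Big(\sum_{v\in N(u)}\sigma_v\Big)^2\le O\Big(\frac{K^2d}p\Big)\sum_v\deg(v)\sigma_v=O\Big(\frac{K^2d}p\Big)F_{1/p}.$$

The law of total variance completes the proof. ∎

### B.3 Proof of Lemma 2.6

We have $\mathbb EY=\sum_v\mathrm{wed}(v)\,\mathbb EH(X_v)$. Consider a node of degree $r>0$, and let $X\sim\mathrm{Poisson}(pr)$.

Regularity of $H_0$ is immediate. Its expectation is $(1-e^{-pr})/r$, which lies between $1/(r+1/p)$ and $2/(r+1/p)$.

For $1\le i\le J$, equation (1) gives

$$\frac{t^i}{i!}\le n^\alpha\,\frac{(\alpha\log n)^i}{i!}\le n^{2\alpha}.$$

Since $(2i+1)!\ge i\,(i!)^2$, it follows that $|H_1(i-1)-H_0(i-1)|\le n^{2\alpha}p/i^2$ for all $i\ge1$. Thus $H_1$ is $3n^{2\alpha}$-regular.

Put $x=r/h$. Summing the Poisson series gives

$$\mathbb EH_1(X)=\frac{1-e^{-pr}\psi(x)}r,\qquad\psi(x)=\sum_{i=0}^J\frac{(-x)^i}{(2i+1)!}.$$

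Note that $J\ge3$, and that $pr\le x$ because $t\ge1$.

If $x\le1$, the alternating-series bounds give $1-x/6\le\psi(x)\le1-x/8$. Hence $x/8\le1-e^{-pr}\psi(x)\le2x$.

If $1\le x\le d/h$, then $\sqrt x\le J/3$. Taylor's theorem for the sine gives

$$\Big|\psi(x)-\frac{\sin\sqrt x}{\sqrt x}\Big|\le\frac{x^{J+1}}{(2J+3)!}\le(e/6)^{2J+2}<0.002.$$

For $y\ge1$, we have $|\sin y|/y\le\sin1<0.85$. Therefore $|\psi(x)|\le7/8$, and $1/8\le1-e^{-pr}\psi(x)\le2$.

In both cases,

$$\frac1{8(r+h)}\le\frac1{8\max\{r,h\}}\le\mathbb EH_1(X)\le\frac2{\max\{r,h\}}\le\frac4{r+h}.$$

Summing over the centers proves the lemma. ∎

### B.4 Proof of Lemma 2.7

Wedges whose center has degree at least $1/p$ contribute at most $2F_{1/p}(G)$ to $F_1(G)$. Wedges contained in $L$ contribute at most $F_1(G[L])$.

Every other wedge has a center $v$ with $\deg(v)<1/p$ and an endpoint $u$ with $\deg(u)>2/p$. Call such an edge $vu$ *unbalanced*. The wedges centered at $v$ that use this edge contribute at most $1$ in total.

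An unbalanced edge lies in at least $\deg(u)-\deg(v)\ge\deg(u)/2$ wedges centered at $u$. Together, these contribute at least $1/3$ to $F_{1/p}(G)$. A wedge has two edges, so there are at most $6F_{1/p}(G)$ unbalanced edges. Hence

$$F_1(G)\le8F_{1/p}(G)+F_1(G[L]).$$

Now measure degrees in $G[L]$. Nodes of degree below $q/32$ contribute nothing to $F_1(G[L])$ if $q=1$, and at most $nq/64=\Delta/64$ otherwise. Every larger degree $r$ satisfies $(r+h)/(r+1)\le33h/q$. Thus

$$F_1(G[L])\le33(h/q)F_h(G[L])+\Delta/64.$$

Combine the two displays with $\mathrm{OPT}\le4F_1(G)$. ∎

### B.5 Proof of Theorem 2.1

We may assume that $n$ is large in terms of $\delta$, since otherwise we can store the input. In particular, $\alpha\log n>1$ and $p<1$. If $p_0\ge1$, then $n=O(nd/\Delta)$, and Lemma 2.3 gives correctness. Assume from now on that $p_0<1$.

Since $t\le n^{2\alpha}$, the parameters satisfy

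$$1\le h/q\le n^{\delta/10},\qquad1/p\le qn^{3\delta/20},\qquad pd_*\ge n^{7\delta/20},\qquad\Delta\ge q^2n^\delta.\tag{4}$$

By Lemma A.1 and a union bound, with probability $1-o(1)$ the set $L$ contains all nodes of degree at most $2/p$ and none of degree above $d_*$. Fix a sample $R$ with this property, and let $\mu=\mathbb E[W\mid R]$.

Lemmas 2.6 and 2.7, together with $F_{1/p_0}\ge F_{1/p}$, give $\mu\ge\mathrm{OPT}-\Delta/16$. Deleting nodes cannot increase OPT, so Lemmas 2.3 and 2.6 give

$$\mu\le128\,\mathrm{OPT}+8448(h/q)\,\mathrm{OPT}\le(c/3)\,\mathrm{OPT}.$$

By Lemmas 2.5 and 2.6 and (4), the first summand of $W$ has variance

$$O(d/p_0+1/p_0^2)\,\mu=\big(O(1/C_1)+o(1)\big)\Delta\mu.$$

The graph $G[L]$ has maximum degree at most $d_*$, so the second summand has variance

$$O\big((h/q)\,n^{4\alpha}d_*/p\big)\,\mu=O\big(q^2n^{17\delta/20}\big)\,\mu=o(\Delta)\,\mu.$$

We have $(\mu/2+\Delta/8)^2\ge\Delta\mu/4$. For large $C_1$, Chebyshev's inequality therefore gives $|W-\mu|\le\mu/2+\Delta/8$ with probability at least $0.995$. In that event,

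$$\mathrm{OPT}\le\mu+\Delta/4\le2W+\Delta/2\le3\mu+3\Delta/4\le c\,\mathrm{OPT}+\Delta.$$

The expected number of stored nodes is $O(np_0)$. Aborting when it exceeds a sufficiently large constant multiple of this bound adds at most $0.001$ to the failure probability. Finally, $np_0\le np+C_1nd/\Delta$, where $nd/\Delta<n$ and

$$np=\frac{c_0\,n}{\alpha\,cq\log n}\,n^{-\alpha/J},\qquad J\le4\sqrt{\frac{c_0d}{cq}}.$$

The theorem follows with $\beta=\alpha/(4\sqrt{c_0})$. ∎

### B.6 Proof of Theorem 3.1

For a uniformly sampled node $v$, let $U=n\binom{\deg(v)}2/(\deg(v)+1)$ if its retained pair of neighbors is dissimilar. Otherwise, including when $\deg(v)<2$, let $U=0$. Then $\mathbb EU=F_1$ and $0\le U\le nd/2$, so $\mathrm{Var}\,U\le ndF_1/2$.

Let $\overline U$ average $O(1+nd/\Delta)$ independent copies, each using $O(1)$ words. By Chebyshev's inequality, $|\overline U-F_1|\le F_1/17+\Delta/20$ with probability at least $0.99$. Return $Z=\frac{17}4(\overline U+\Delta/20)$. Lemma 2.3 gives

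$$\mathrm{OPT}\le4F_1\le Z\le\tfrac92F_1+\Delta\le9\,\mathrm{OPT}+\Delta.\qquad∎$$

### B.7 Proof of Lemma 4.3

Let $r_j=aj^2$ and $\Lambda=\{0,1,2,r_1,\dots,r_m\}$. For $r\in\Lambda$, define

$$\nu(r)=\frac{\prod_{j=1}^m(-r_j)}{\prod_{r'\in\Lambda\setminus\{r\}}(r-r')}.$$

Interpolate $x^i$ on these $m+3$ points and compare the coefficients of $x^{m+2}$. This gives

$$\sum_{r\in\Lambda}\nu(r)\,r^i=0\qquad(0\le i\le m+1).\tag{5}$$

At the three small points,

$$\nu(0)=\frac12,\qquad\nu(1)=-\prod_j\frac{r_j}{r_j-1},\qquad\nu(2)=\frac12\prod_j\frac{r_j}{r_j-2}\ge\frac12.$$

Since $\sum_j1/r_j\le2/a\le1/10$, we have $1\le|\nu(1)|\le10/9$. At the remaining points,

$$|\nu(r_j)|=\frac1{(r_j-1)(r_j-2)}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|},\qquad\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

Consequently,

$$\sum_j(r_j-1)\,|\nu(r_j)|\le\sum_j\frac2{aj^2-2}\le\frac4a.\tag{6}$$

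By (5), the positive and negative parts of $\nu$ have the same total mass $\zeta$. The negative part is supported on $\{1,r_1,\dots,r_m\}$, so

$$1\le\zeta\le\frac{10}9+\frac4{a(a-1)}\le\frac54.$$

Let $\mu_0$ and $\mu_1$ be the negative and positive parts, respectively, divided by $\zeta$. Their moments agree by (5). Equation (6) gives $\mathbb E_{\mu_0}(r-1)_+\le4/a$, so their common mean is at most $2$. Finally, $\mu_1(2)\ge1/(2\zeta)\ge2/5$. ∎

### B.8 Proof of Lemma 4.5

By averaging, we may take the protocol to be deterministic. By padding the message, we may assume $s\ge k$. We may also assume $s\le kP$, since otherwise the claimed bound exceeds $1$. Set $\rho=k/s\in[1/P,1]$.

Let $A$ be the set of Alice's inputs that produce a given message. Let $\alpha_A$ be its density, and put $f=\mathbf 1_A/\alpha_A$. For $S\subseteq[D]$, write $e(S)=\{(\ell,e_\ell):\ell\in S\}$. Conditional on the message and on $e$,

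$$\mathbb E_\theta\prod_{\ell\in S}y_\ell=\widehat f(e(S))\cdot\mathbb E_\theta\prod_{\ell\in S}z_\ell.$$

Given $r$, any $i$ specified coordinates of $z$ are all positive with probability $\binom ri/\binom Di$. Hence $\mathbb E[\prod_{\ell\in S}z_\ell\mid r]$ is a polynomial in $r$ of degree at most $|S|$. The two conditional densities of $y$ therefore have equal Fourier coefficients for $|S|<k$. Their other coefficients differ by at most $2|\widehat f(e(S))|$.

By Cauchy–Schwarz and Parseval, the total variation distance between these two conditional laws satisfies

$$\mathrm{TV}(A,e)^2\le\sum_{|S|\ge k}\widehat f(e(S))^2.$$

A fixed set $U$ of Alice's coordinates occurs as some $e(S)$ with probability at most $P^{-|U|}$. Using $\rho P\ge1$ and Lemma A.3,

$$\mathbb E_e\,\mathrm{TV}(A,e)\le\Big(\sum_{|U|\ge k}P^{-|U|}\widehat f(U)^2\Big)^{1/2}\le(\rho P)^{-k/2}\|f\|_{1+\rho}\le(\rho P)^{-k/2}\alpha_A^{-\rho}.$$

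The message and $e$ are independent, and their laws do not depend on $\theta$. There are at most $2^s$ messages, so concavity bounds the advantage by

$$(\rho P)^{-k/2}\sum_A\alpha_A^{1-\rho}\le(\rho P)^{-k/2}\,2^{s\rho}=\Big(\frac{4s}{kP}\Big)^{k/2}.\qquad∎$$

### B.9 Proof of Lemma 4.7

Identify the $P$ coordinates in row $\ell$ of $\xi$ with the pairs $(i,j)$, where $i$ is a leaf of class $\ell$ and $j\in[b/2]$. The public coins specify:

- the selected leaves and active pointers of all centers other than $v$;
- independent uniform signs $\tilde x_{ij}$ for every leaf $i$ and every $j>b/2$;
- an independent uniform permutation $\pi_i$ of $[b]$ for every leaf $i$.

For $j\le b/2$, let $\tilde x_{ij}$ be the corresponding coordinate of $\xi$. Alice sets $x_{i,\pi_i(j)}=\tilde x_{ij}$. We call $j$ the *virtual position* of $\pi_i(j)$.

If $e_\ell=(i,j)$, Bob directs the $\ell$th pointer of $v$ to leaf $i$. We regard this pointer as active when $z_\ell=+1$, although Bob does not know $z_\ell$. He knows the leaf selected by every pointer, so he can detect overflow.

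Suppose there is no overflow. For each $e_\ell=(i,j)$, Bob counts the active pointers of other centers at leaf $i$.

1. **There are none.** The pointer of $v$ is live exactly when $z_\ell=+1$. Bob gives it virtual position $j$ and sign $y_\ell=z_\ell\tilde x_{ij}$.
2. **There is exactly one.** The pointer of $v$ cannot be live. The other active pointer is live exactly when $z_\ell=-1$. Bob gives *that other pointer* virtual position $j$ and sign $-y_\ell$.
3. **There are at least two.** No pointer at this leaf is live. Bob does not use $y_\ell$.

The pointers of $v$ select different leaves, so these assignments do not conflict. For each pointer not yet assigned a position, Bob knows whether it is live. At each leaf, he gives these pointers the virtual positions $b/2+1,b/2+2,\dots$ in a fixed order. There are enough positions because there is no overflow. The signs at these positions are public, so he can form the correct tokens. Finally, he converts all virtual positions to actual positions using the permutations $\pi_i$.

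The selected leaves and active pointers have the law required by Definition 4.6. Condition on them and on $e$. The virtual positions are now fixed and distinct within each leaf. The array $\tilde x$ is uniform and independent of the permutations, so the same is true of $x$. Thus the actual positions are uniformly random, distinct within each leaf, and independent of $x$. Each token agrees with $x$ exactly when its pointer is live. This is the required joint distribution. ∎

### B.10 Proof of Theorem 4.1

Taking the median of a constant number of runs, we may assume that the algorithm succeeds with probability $0.99$. Let $s$ be its space in bits.

**Parameters.** Set

$$Q=\Big\lceil\frac{2000\Delta}n\Big\rceil,\qquad a=\lceil4800c\rceil,\qquad m=\min\Big\{\lceil\log n\rceil,\Big\lfloor\sqrt{\frac d{4Qa}}\Big\rfloor\Big\},$$

$$D=am^2,\qquad k=m+2,\qquad M=D\Big\lfloor\frac n{2QD}\Big\rfloor,\qquad T=\Big\lfloor\frac{12\Delta}{Q^2}\Big\rfloor+1.$$

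We have $q\le Q\le2001q$, and $m\ge1$ because $d\ge Ccq$. Since $QD\le d/4\le n/4$ and $D\ge4800$,

$$\frac n{4Q}\le M\le\frac n{2Q},\qquad T\le0.006\,\frac nQ+1\le\frac M{20},\qquad\Delta<\frac{Q^2T}{12}.$$

Also $D=O(\min\{d/q,c\log^2n\})$. For large $C$, the assumption on $w$ ensures that every object fits in $w$ bits and that $b\ge8D+4\log_2n$.

The number of pointers at a leaf is binomial with mean $TD/M\le D/20$. By Lemma A.1, overflow has probability at most $M2^{-b/2}\le0.01$.

**The protocol.** Alice runs the algorithm on $Q$ copies of each leaf and sends its state. Bob rejects on overflow. Otherwise, he continues with $Q$ copies of each center and pads the stream to length $n$. He accepts if the estimate is at least $Q^2T/6$.

This is a valid input because $Q(M+T)\le n$ and all degrees are below $Q(D+1)\le d$. If $\Delta\le n/2000$, then $Q=1$ and the graph is a forest of stars.

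A blown-up star with $r$ leaves costs at most $Q^2(r-1)_+$, since the center clique can be clustered with one leaf clique. When $r=2$, it costs at least $Q^2$. To see this, index each of its three cliques by $\mathbb Z_Q$. The triples $(i,j,i+j)$ are $Q^2$ wedges with no pair in common, and each forces a disagreement.

**All centers use $\mu_0$.** A center has no more live pointers than active ones. By Lemma 4.3 and Markov's inequality, with probability at least $0.99$ the sum of $(r-1)_+$ over the centers is at most $400T/a\le T/(12c)$. In that event, a correct estimate is at most $Q^2T/12+\Delta<Q^2T/6$. Bob therefore accepts with probability at most $0.02$.

**All centers use $\mu_1$.** A given leaf is selected by an active pointer of a given center with probability at most $2/M$. An active pointer thus fails to be live with probability at most $2T/M\le1/10$. It follows that each center has exactly two live pointers with probability at least $\frac25\cdot\frac45=0.32$.

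There are at most $T$ such centers, so their number is at least $T/6$ with probability at least

$$\frac{0.32-1/6}{1-1/6}>0.18.$$

In that event, if there is no overflow, $\mathrm{OPT}\ge Q^2T/6$. After accounting for overflow and failure of the algorithm, Bob accepts with probability at least $0.16$.

**Reduction to one center.** Change the centers from $\mu_0$ to $\mu_1$ one at a time. Some change moves the acceptance probability by at least $0.14/T\ge1/M$. By Lemma 4.7, this gives an $s$-bit protocol for MASK with advantage at least $1/M$ and $P=Mb/(2D)$. Lemma 4.5 yields

$$\max\{s,k\}\ge k\cdot\frac{Mb}{8D}\cdot M^{-2/k}.$$

The right side exceeds $k$, because $b\ge8D$, $k\ge3$, and $M>1$. Hence

$$s\ge\frac{Mb}{8am}\,n^{-2/k}=\Omega\Big(\frac{wn}{cq\log n}\Big)\,n^{-2/k}.$$

If $m=\lceil\log n\rceil$, then $n^{-2/k}\ge e^{-2}$. Otherwise $k\ge\sqrt{d/(4Qa)}$, so $2/k\le C\sqrt{cq/d}$. Both cases give the stated bound. ∎

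### B.11 Proof of Theorem 4.2

Set

$$g=\lfloor d/8\rfloor,\qquad u=\min\{g,\lfloor\Delta/g\rfloor+1\},\qquad t=\lfloor\Delta/(ug)\rfloor+1.$$

Then $tug>\Delta$ and $tu\le2\Delta/g+1$. We also have $tg\le n/4$. Indeed, either $t=1$, or $u=g$ and $tg\le\Delta/g+g\le n/4$, where the last step uses $d\ge Cq$. Let

$$I=\lfloor n/(2tu)\rfloor=\Omega(\min\{n,nd/\Delta\}).$$

Alice encodes $I(b-1)$ bits as $I$ strings in $\{\pm1\}^b$, each with first coordinate $+1$. For each string, she creates $t$ leaves with fresh names carrying that string. She streams $u$ copies of each leaf.

Suppose Bob wants coordinate $j\ge2$ of one string. For each of its $t$ names $i$, he streams $g$ copies of the list $\{(i,1,+1)\}$ and $g$ copies of the list $\{(i,j,+1)\}$. Each player has used at most $n/2$ nodes, and Bob pads the stream to length $n$. All degrees are at most $3g\le d$.

If the requested coordinate is $-1$, the graph is a disjoint union of cliques, so $\mathrm{OPT}=0$.

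If it is $+1$, there are $t$ components in which a $u$-clique is joined to two mutually dissimilar $g$-cliques. Index the $u$-clique by $[u]$ and the $g$-cliques by $\mathbb Z_g$. Since $u\le g$, the triples $(x,y,x+y)$ give $ug$ wedges with no pair in common in each component. Hence $\mathrm{OPT}\ge tug>\Delta$.

A $(c,\Delta)$-approximation distinguishes the two cases. By Lemma A.4, it needs $\Omega(I(b-1))=\Omega(w\min\{n,nd/\Delta\})$ bits. ∎
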